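\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\ind}[1]{\mathbf I\{#1\}}
\newcommand{\En}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}

\title{When does data interpolation contradict optimal classification?}
\author{Claude}
\date{Autonomous unpublished manuscript}

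\begin{document}
\maketitle

\begin{abstract}
We find the exact order of the worst-case excess classification risk of singular-kernel interpolation under the margin condition. This yields necessary and sufficient conditions for minimax optimality: on the kernel and, for a family of infinitely wide neural networks, on the activation and the depth. Interpolation that is optimal for regression can be polynomially suboptimal for classification.
\end{abstract}

\section{Introduction}

This paper determines how strongly a kernel classifier may be attracted to noisy labels before it loses the optimal rate of convergence. Overfitting is often regarded as less dangerous in classification than in regression, since only a sign has to be right. When optimality is the criterion, we find that the reverse can hold. There are interpolating estimators that are minimax optimal for regression, but whose sign misses the minimax classification rate by a power of the sample size, however the bandwidth is chosen.

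Our starting point is the result of \citet{brt} that smoothing with a singular kernel fits the data exactly and is still optimal under square loss. That paper leaves two questions open: how the associated plug-in classifier behaves under margin conditions, and whether its mechanism is also at work in overparametrized networks. We answer the first for all orders of smoothness and all integrable radial singularities. The answer is uniform in the kernel, and this allows us to settle the second for a family of deep networks in the tangent kernel regime.

Let $(X,Y)$ take values in $[0,1]^d\times\{-1,1\}$, and put $f(x)=\En[Y|X=x]$. Given independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$, the simplest rule that we study is
\begin{align}
\label{eq:rule}
x\mapsto \sign\Big(\sum_{i=1}^n Y_i\,K\Big(\frac{X_i-x}{h}\Big)\Big),\qquad\text{for example with }\ K(u)=\norm{u}^{-a}\ind{\norm{u}\le1}.
\end{align}
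Suppose that $f$ has H\"older smoothness $\beta$ and that $P(0<|f(X)|\le t)\le C_0t^\alpha$. For $\alpha\beta<d$, the minimax excess risk is of order
\begin{align*}
\psi_n=n^{-\frac{\beta(1+\alpha)}{2\beta+d}}
\end{align*}
\citep{at}. We show that \eqref{eq:rule}, or its local polynomial version when $\beta>1$, can be tuned to attain the optimal rate if and only if
\begin{align*}
&\textstyle\int K^2<\infty &&\text{when }\alpha\le1,\\
&K(u)=O\big(\norm{u}^{-2d/(3+\alpha)}\big) &&\text{when }\alpha>1,\\
&K(u)=O\big(\log(1/\norm{u})\big) &&\text{under a hard margin, where the rate is exponential.}
\end{align*}
For regression, every $a<d/2$ is allowed. The new exponent has a simple informal explanation. With $N=nh^d$, a mislabeled observation outvotes all the others on a ball of volume about $h^dN^{-d/a}$. These balls have total volume about $N^{1-d/a}$, and a margin condition does nothing to shrink them. The usual stochastic error, on the other hand, costs only $N^{-(1+\alpha)/2}$. The two are equal at $a=2d/(3+\alpha)$.

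The same threshold governs infinitely wide networks with Fourier features at the input and a centered activation, trained to interpolation. At depth $L\ge C\log n$, such a network acts as the rule \eqref{eq:rule} with a singularity of the form $\norm{u}^{-a}+L^{-1}\norm{u}^{-a-2}$, where $a$ depends on the activation. Depending on the position of $2d/(3+\alpha)$ relative to $a$ and $a+2$, logarithmic depth is enough for minimax optimality, or an explicit polynomial depth is necessary and sufficient, or increasing the depth never helps enough.

\paragraph{Prior work}
Singular weights go back to \citet{shepard}, and their local polynomial form to \citet{ls}. \citet{cst} extended the regression result of \citet{brt} to all $\beta$ and made it adaptive. The kernel $\norm{u}^{-d}$ needs no bandwidth and is consistent \citep{dgk}, at a logarithmic rate \citep{ms}; see \citet{bks} for other exponents without a bandwidth. \citet{py} show that interpolation is costly under adversarial perturbations. Our lower bounds concern the ordinary risk.

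The closest results on classification are for nearest-neighbor rules with singular weights. \citet{bhm} gave risk bounds under the margin condition. \citet{xsc18,xsc22} obtained minimax rates for logarithmic weights and for power weights with sufficiently many moments. It was thus known that a mild enough singularity is harmless. As far as we know, neither a necessary condition nor the threshold was known. Note that a finite moment of order $1+\alpha$ would require $a<d/(1+\alpha)$, which for $\alpha>1$ is strictly more than is needed. Our passage from deviation bounds to excess risk, and the use of separated bumps in the lower bounds, follow \citet{at}. For the view that classification tolerates interpolation better than regression, see \citet{muthu}.

The link between deep networks and singular kernel classifiers is due to \citet{rbu}. They identified the exponent $a$ at infinite depth and proved consistency when $a=d$. They asked whether networks of finite size can be consistent, and whether they can improve on the logarithmic rate. Theorem~\ref{thm:net} addresses the case of finite depth, where the term $L^{-1}\norm{u}^{-a-2}$, absent from their limit, is decisive. \citet{haas} obtained nearly optimal regression rates by adding to a kernel a spike that depends on $n$, and realized such spikes by modified activations. Our activation is fixed.

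\section{Main Results}

We first specify the distributions.

\begin{definition}
Let $\beta,L_f>0$ and $\ell=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L_f)$ consists of the $\ell$ times differentiable functions $f:\reals^d\to[-1,1]$ whose Taylor polynomials $T_xf$ of degree $\ell$ satisfy $|f(y)-T_xf(y)|\le L_f\norm{y-x}^\beta$ for all $x,y$.
\end{definition}

\begin{itemize}
\item[(A1)] $P(0<|f(X)|\le t)\le C_0t^\alpha$ for all $t>0$.
\item[(A2)] $X$ has a density bounded by $p_{\max}$, and $P(\norm{X-x}\le r)\ge c_0r^d$ for all $r\le1$ and all $x$ in the support of $X$.
\end{itemize}
Assumption (A2) follows from the strong density assumption of \citet{at}. Let $\cP$ be the set of distributions that satisfy (A1) and (A2) and have $f\in\Sigma(\beta,L_f)$. Throughout, $\alpha>0$ and $\alpha\beta<d$. To keep the class from being too narrow for lower bounds, we take $p_{\max}\ge2^d$ and $c_0\le(2\sqrt d)^{-d}$. The hard margin class $\cP_\infty$ is obtained by replacing (A1) with $|f(X)|\ge t_*$ almost surely, for a fixed $t_*\in(0,1)$. With $\sign0=1$, the expected excess risk of $\sign f_n$ is
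\begin{align*}
\cE(f_n)=\En\big[|f(X)|\,\ind{\sign f_n(X)\ne\sign f(X)}\big].
\end{align*}

\begin{definition}
For $A\ge1$, the class $\cK(A)$ consists of the kernels $K\ge0$ that are nonincreasing functions of $\norm{u}$ and satisfy
\begin{align*}
\int K\le A,\qquad K(u)\ge1/A\ \text{ for }\norm{u}\le1/2,\qquad K(u)\le Ae^{-\norm{u}}\ \text{ for }\norm{u}\ge1 .
\end{align*}
\end{definition}

Let $V(u)$ be the vector of monomials of degree at most $\ell$, ordered so that $V(0)=e_1$. For a point $x$, put $U_i=(X_i-x)/h$, $W_i=K(U_i)$, $V_i=V(U_i)$ and $B=\sum_iW_iV_iV_i^\top$. The local polynomial estimator is
\begin{align}
\label{eq:lp}
f_n(x)=\sum_{i=1}^nw_iY_i,\qquad w_i=W_i\,e_1^\top B^{-1}V_i .
\end{align}
We set $f_n(X_i)=Y_i$, and $f_n(x)=0$ at other points where $B$ is singular. For $\beta\le1$ this is the Nadaraya--Watson estimator, and its sign is \eqref{eq:rule}.

Write $N=nh^d$ and define
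\begin{align*}
g(t)=N\vol\{u:K(u)>Nt\},\qquad
\tau=\sup\Big\{t\in(0,1]:\ N\int\min\Big(1,\frac{K(u)}{Nt}\Big)^2du\ge1\Big\}.
\end{align*}
Roughly, $\tau$ is the typical size of the stochastic error, and $g(t)$ is the chance that a single observation receives weight above $t$. We write $\asymp$ for inequality in both directions up to constant factors.

\begin{theorem}
\label{thm:main}
For all $K\in\cK(A)$, $h\le1$ and $N\ge N_0$, the estimator \eqref{eq:lp} satisfies
\begin{align}
\label{eq:main}
\sup_{P\in\cP}\cE(f_n)\ \asymp\ h^{\beta(1+\alpha)}+\tau^{1+\alpha}+\int_\tau^1t^\alpha g(t)\,dt .
\end{align}
The implied constants and $N_0$ depend only on $A$ and on the parameters of $\cP$.
\end{theorem}

In particular, the kernel may vary with $n$. Call a bandwidth sequence \emph{admissible} if $h_n\le1$ and $nh_n^d\to\infty$. Call a rule \emph{optimal} if its excess risk is $O(\psi_n)$, uniformly over $\cP$, for some admissible bandwidth sequence. Let
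\begin{align*}
a_*=\frac{2d}{3+\alpha}.
\end{align*}

\begin{theorem}
\label{thm:iff}
Fix $K\in\cK(A)$.
\begin{itemize}
\item[(i)] For $\alpha\le1$, the rule $\sign f_n$ is optimal if and only if $\int K^2<\infty$.
\item[(ii)] For $\alpha>1$, it is optimal if and only if $K(u)=O(\norm{u}^{-a_*})$ as $u\to0$.
\item[(iii)] Some admissible bandwidth sequence gives $\sup_{\cP_\infty}\cE(f_n)=O(e^{-cn})$ with $c>0$ if and only if $K(u)=O(\log(1/\norm{u}))$ as $u\to0$.
\end{itemize}
In (i) and (ii), one may take $h=n^{-1/(2\beta+d)}$.
\end{theorem}

\begin{corollary}
\label{cor:power}
Fix $K\in\cK(A)$ with $K(u)\asymp\norm{u}^{-a}$ near zero, where $0<a<d$. For $h\le 1$ and large $N$,
\begin{align*}
\sup_{P\in\cP}\cE(f_n)\asymp h^{\beta(1+\alpha)}+N^{-\nu},\qquad
\nu=\min\Big\{\frac{1+\alpha}2,\ (1+\alpha)\Big(1-\frac ad\Big),\ \frac da-1\Big\},
\end{align*}
and the best bandwidth gives the rate $n^{-\beta(1+\alpha)\nu/(\beta(1+\alpha)+d\nu)}$. The only exceptions occur for $\alpha\le1$, where $N^{-\nu}$ must be multiplied by $(\log N)^{(1+\alpha)/2}$ if $a=d/2$, and by $\log N$ if $a=d/(1+\alpha)>d/2$.
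\end{corollary}

Thus the kernels with $a_*<a<d/2$, which are optimal for regression, lose a power of $n$ in classification. The cost of the spikes is also not confined to the worst case.

\begin{proposition}
\label{prop:every}
Let $K\in\cK(A)$. Fix a distribution that satisfies (A2), with $f\in\Sigma(\beta,L_f)$ and $P(0<|f(X)|<1)>0$. There are $c,C>0$ such that $\cE(f_n)\ge c\,g(C)$ for all $h\le1$ and all large $N$.
\end{proposition}

We turn to networks. The input passes through frozen Fourier features \citep{tancik}, with inner product $\rho(x,x')=\exp(-\norm{x-x'}^2/2h^2)$, and then through $L$ fully connected layers of infinite width with activation $\varphi$. Let $\kappa(\rho)=\En[\varphi(Z)\varphi(Z')]$, where $Z,Z'$ are standard Gaussian variables with correlation $\rho$.
\begin{itemize}
\item[(A3)] $\varphi$ is not linear, $\En\varphi(Z)=0$, $\En\varphi(Z)^2=1$, $\kappa'(0)>0$, and $\kappa'$ is H\"older continuous on $[0,1]$.
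\end{itemize}
The ReLU and $\tanh$ satisfy (A3) after centering and scaling. Put $\lambda_0=\kappa'(0)<1$ and $\lambda_1=\kappa'(1)>1$. The exponent of \citet{rbu} is
\begin{align*}
a_\varphi=\frac{2\log(1/\lambda_0)}{\log\lambda_1}.
\end{align*}
The neural tangent kernel \citep{jacot} is $\Theta_L(\rho(x,x'))$, where
\begin{align}
\label{eq:ntk}
\Theta_L(\rho)=\sum_{l=0}^L\rho_l\prod_{j=l}^{L-1}\kappa'(\rho_j),\qquad\rho_0=\rho,\quad\rho_{j+1}=\kappa(\rho_j).
\end{align}
Let $F_n$ be the minimum-norm interpolant of the labels for this kernel. It is the usual model for the network trained to zero square loss from zero initial output.

\begin{theorem}
\label{thm:net}
Assume (A3), $\beta\le1$ and $a_\varphi+2<d$. There is a constant $C_*$ such that the following holds for all depths $L=L_n\ge C_*\log n$. For every admissible bandwidth sequence and large $n$, $F_n$ satisfies \eqref{eq:main} with the kernel $K_L(u)=\Theta_L(e^{-\norm{u}^2/2})/(L\lambda_0^L)$. If $\alpha>1$, then $\sign F_n$ is optimal if and only if
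\begin{align*}
a_\varphi\le a_*\quad\text{and}\quad\liminf_{n\to\infty}\frac{L_n}{n^{\theta}}>0,\qquad\text{where }\ \theta=\frac{2\beta}{2\beta+d}\Big(\frac{a_\varphi+2}{a_*}-1\Big).
\end{align*}
The same statements hold for the maximum-margin classifier, without intercept, for this kernel.
\end{theorem}

Finally, the bandwidth cannot be eliminated by a better choice of kernel, even a signed or nonintegrable one.

\begin{theorem}
\label{thm:free}
Let $K:[0,1]^d\times[0,1]^d\to\reals$ be any measurable function, and let $S_n(x)=\sum_{i\le n}Y_iK(x,X_i)$. There is a distribution that satisfies (A2) for some constants, with $f$ infinitely differentiable and $|f(X)|=1/2$ almost surely, such that
\begin{align*}
\sum_{n\ge1}\frac{\cE(S_n)}{n}=\infty .
\end{align*}
In particular, for each $\varepsilon>0$ we have $\cE(S_n)\ge(\log n)^{-1-\varepsilon}$ for infinitely many $n$.
\end{theorem}

\section{Visualization}

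Figure~\ref{fig:phase} displays Corollary~\ref{cor:power}. For instance, with $d=4$, $\beta=1$ and $\alpha=3$, the minimax rate is $n^{-2/3}$ and it is attained for $a\le4/3$. The exponent $a=8/5$ is still optimal for regression, but gives only $n^{-3/5}$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=2.1cm,y=5cm]
\fill[blue!12] (0,0)--(0,0.5)--(1,0.5)--plot[domain=1:5,samples=40](\x,{2/(3+\x)})--(5,0)--cycle;
\fill[red!12] (1,0.5)--plot[domain=1:5,samples=40](\x,{2/(3+\x)})--(5,0.5)--cycle;
\draw[->] (0,0)--(5.2,0) node[right]{$\alpha$};
\draw[->] (0,0)--(0,1.07) node[above]{$a/d$};
\draw[thick] (0,0.5)--(1,0.5)--plot[domain=1:5,samples=40](\x,{2/(3+\x)});
\draw[thick] plot[domain=0:1,samples=20](\x,{1/(1+\x)});
\draw[dashed] (1,0.5)--(5,0.5);
\draw[dotted] (0,1)--(5,1);
\foreach \k in {0,1,2,3,4,5} \node[below] at (\k,0) {$\k$};
\node[left] at (0,0.5) {$1/2$};
\node[left] at (0,1) {$1$};
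\node at (2,0.18) {I};
\node at (0.22,0.62) {II};
\node at (2.8,0.72) {III};
\node at (3.9,0.41) {\small optimal for regression only};
\end{tikzpicture}
\caption{In region I the classifier is optimal. In region II the heavy-tailed stochastic error dominates, and $\nu=(1+\alpha)(1-a/d)$. In region III, which includes the area under the dashed line and above the solid curve, the spikes dominate, and $\nu=d/a-1$.}
\label{fig:phase}
\end{figure}

All three cases of Theorem~\ref{thm:net} occur for the centered ReLU, for which $\lambda_1=2\lambda_0=\pi/(\pi-1)$ and $a_\varphi\approx1.618$. Take $\beta=1$, $\alpha=2$ and $L\ge C_*\log n$. For $d=4$ the network is never optimal. For $5\le d\le9$ it needs polynomial depth, with $\theta\approx0.23$ when $d=5$. For $d\ge10$ every such depth is optimal.

\section{Proofs}

The letters $c,C$ denote positive constants that may change between occurrences. In the first three subsections they depend only on $A$ and the parameters of $\cP$, and $N\ge N_0$ with $N_0$ large enough. The point $x$ always belongs to the support of $X$.

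By (A2), for every measurable $H\ge0$,
\begin{align}
\label{eq:compare}
n\En H(U_1)\le CN\int H,\qquad\text{and}\qquad n\En H(U_1)\ge cN\int H
\end{align}
where the second bound requires $H$ to be a nonincreasing function of $\norm{u}$ that vanishes outside the unit ball. It follows by integrating over level sets, which are balls. For $q\ge2$, put
\begin{align*}
\Lambda_q(t)=N\int\min\Big(1,\frac{K(u)}{Nt}\Big)^qdu=t^{-q}\int_0^tqy^{q-1}g(y)\,dy .
\end{align*}
The function $\Lambda_2$ is continuous and nonincreasing, and $\Lambda_2(t)\ge cN\min(1,(Nt)^{-2})$. Hence
\begin{align}
\label{eq:tau}
\tau\ge cN^{-1/2}\ge1/N,\qquad\Lambda_2(\tau)\ge1,\qquad\Lambda_2(\tau)=1\ \text{ if }\tau<1 .
\end{align}
Let $\gamma(t)=1$ for $t\le\tau$ and $\gamma(t)=g(t)$ for $t>\tau$. Since $g\le\Lambda_2$, the function $\gamma$ is nonincreasing on $(0,1]$, and on $(0,\infty)$ if $\tau<1$. The sum of the last two terms in \eqref{eq:main} is of the order of
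\begin{align*}
\Phi=\int_0^1t^\alpha\gamma(t)\,dt .
\end{align*}

Put $\tilde K(u)=K(u)(1+\norm{u})^{2\beta}$ and $\tilde W_i=\tilde K(U_i)$, so that $\int\tilde K\le C$. For fixed $q\ge 2$ and $r\in(0,1/2]$, and all $t\ge\tau$,
\begin{align}
\label{eq:local}
\int\min\Big(1,\frac{\tilde K}{Nt}\Big)^q\le C_{q,r}\int_{\norm{u}\le r}\min\Big(1,\frac{K}{Nt}\Big)^q .
\end{align}
Indeed, $\tilde K\le CK$ inside the ball. Outside it, monotonicity and the definition of $\cK(A)$ give $K(u)\le C_re^{-\norm{u}}$, so that this region contributes at most $C_{q,r}(Nt)^{-q}$. The integral on the right is at least $c_{q,r}(Nt)^{-q}$, because $K\ge1/A$ on the ball and $Nt\ge1$.

For Theorem~\ref{thm:net} we need bounds that tolerate a small perturbation of $f_n$. For $\delta\ge0$, define
\begin{align*}
\cE^+_\delta=\En\big[|f(X)|\ind{f_n(X)\sign f(X)\le\delta}\big],\qquad
\cE^-_\delta=\En\big[|f(X)|\ind{f_n(X)\sign f(X)<-\delta}\big].
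\end{align*}
Then $\cE^-_\delta\le\cE(f_n)\le\cE^+_\delta$.

\subsection{Bounding the Weights}

There is a constant $b>0$ such that
\begin{align}
\label{eq:gram}
P(B\succeq bNI)\ge1-Ce^{-cN}.
\end{align}
To see this, note that on the ball of radius $1/2$ the measure $h^{-d}P(U_1\in\cdot)$ has mass at least $c_02^{-d}$ and density at most $p_{\max}$. By compactness, $\vol\{\norm{u}\le1/2:|v^\top V(u)|\le\varepsilon\}$ tends to zero with $\varepsilon$, uniformly over unit vectors $v$. Thus $\sum_iV_iV_i^\top\ind{\norm{U_i}\le1/2}$ has expectation at least $cNI$. Its entries are sums of bounded independent variables with total variance at most $CN$, and Bernstein's inequality gives \eqref{eq:gram}.

Let $\cG$ be the event that $B\succeq bNI$ and $\sum_j\tilde W_j\le MN$. Define $B_i$ and $\cG_i$ in the same way with observation $i$ omitted. By the argument above and Markov's inequality, we can fix $b$ and $M$ so that all these events have probability at least $3/4$. Note that $\cG_i$ is independent of $(X_i,Y_i)$.

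\begin{lemma}
\label{lem:weights}
There is a constant $r_0\in(0,1/2]$ with the following properties.
\begin{itemize}
\item[(a)] On $\cG$, we have $\norm{w}_1\le C$, and $w_i\ge c/N$ whenever $\norm{U_i}\le r_0$.
\item[(b)] On $\cG_i\cap\{\norm{U_i}\le r_0\}$, we have
\begin{align*}
\norm{w}_1\le C,\qquad w_i\ge c\min(1,W_i/N),\qquad|f_n(x)-Y_i|\le C(N/W_i+\norm{U_i}).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
On $\cG$ we have $bNI\preceq B\preceq CNI$, and so $|w_j|\le C\tilde W_j/N$. For $\norm{u}\le r_0$ with $r_0$ small,
\begin{align*}
e_1^\top B^{-1}V(u)\ge e_1^\top B^{-1}e_1-\norm{V(u)-e_1}/(bN)\ge c/N .
\end{align*}
This proves (a). On $\cG_i$ the same matrix bounds hold for $B_i$. The Sherman--Morrison formula
\begin{align*}
B^{-1}V_i=\frac{B_i^{-1}V_i}{1+W_iV_i^\top B_i^{-1}V_i}
\end{align*}
then gives the lower bound on $w_i$, as well as $\norm{B^{-1}V_i}\le C/W_i$. Since $B\succeq B_i\succeq bNI$, the quantity $N\norm{B^{-1}e_1}$ is bounded both by $C$ and by $C(N/W_i+\norm{U_i})$. Finally, $\sum_{j\ne i}|w_j|\le CN\norm{B^{-1}e_1}$ and $\sum_jw_j=1$. The two remaining claims follow.
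\end{proof}

\begin{lemma}
\label{lem:large}
For every $t\in(0,1]$, with probability at least $c\gamma(t)$ the matrix $B$ is invertible, $\norm{w}_1\le C$, and $\norm{w}_2\ge c\max(t,\tau)$.
\end{lemma}

\begin{proof}
Suppose that $Z_i\in[0,1]$ is a fixed function of $(X_i,Y_i)$, with $\mu=n\En Z_1>0$. The sum $S=\sum_iZ_i\ind{\cG_i}$ has $\En S\ge3\mu/4$ and $\En S^2\le\mu+\mu^2$. By the Paley--Zygmund inequality,
\begin{align}
\label{eq:pz}
P(S\ge3\mu/8)\ge c\min(1,\mu).
\end{align}

If $t\le\tau$, take $Z_i=\min(1,W_i/(N\tau))^2\ind{\norm{U_i}\le r_0}$. Then $\mu\ge c$ by \eqref{eq:compare}, \eqref{eq:tau} and \eqref{eq:local}. Lemma~\ref{lem:weights}(b) gives $\norm{w}_2^2\ge c\tau^2S$, which is at least $c\tau^2$ on the event in \eqref{eq:pz}.

If $t>\tau$, we may assume $g(t)>0$, and we take $Z_i=\ind{W_i>Nt}$. The ball $\{K>Nt\}$ has volume at most $1/N$, so its radius is at most $r_0$. By \eqref{eq:compare}, $\mu\ge cg(t)$. On the event in \eqref{eq:pz}, some $i$ has $Z_i\ind{\cG_i}=1$, and then $w_i\ge ct$.

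In both cases $S>0$ implies that the event in Lemma~\ref{lem:weights}(b) holds for some $i$. Hence $B$ is invertible and $\norm{w}_1\le C$.
\end{proof}

\subsection{Bounding the Risk from Above}

We use the inequality of \citet{rosenthal}: for independent centered variables $\xi_i$ and $q\ge2$,
\[
\En\Big|\sum_i\xi_i\Big|^q\le C_q\Big[\Big(\sum_i\En\xi_i^2\Big)^{q/2}+\sum_i\En|\xi_i|^q\Big].
\]

\begin{lemma}
\label{lem:upper}
If $\delta\le\tau$, then $\cE_\delta^+\le C(h^{\beta(1+\alpha)}+\Phi)$ for every $P\in\cP$.
\end{lemma}

\begin{proof}
We may assume $\tau<1$. Let $T$ be a random variable with $P(T>y)=\gamma(y)$ for almost every $y>0$. Put $q=\alpha+2$ and $\Pi(t)=\En\min(1,T/t)^q$. Since $\Lambda_q(\tau)\le\Lambda_2(\tau)=1$, for $t\ge\tau$ we have
\begin{align*}
\Lambda_q(t)\le(\tau/t)^q+t^{-q}\int_\tau^tqy^{q-1}g(y)\,dy=\Pi(t),\qquad\Lambda_2(t)=\En\min(1,T/t)^2 .
\end{align*}
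By Jensen's inequality, $\Lambda_2(t)^{q/2}\le\Pi(t)$ as well.

Let $\zeta_i=W_iV_i(Y_i-T_xf(X_i))$. The estimator reproduces polynomials of degree $\ell$, so on the event in \eqref{eq:gram},
\begin{align}
\label{eq:score}
|f_n(x)-f(x)|=\Big|e_1^\top B^{-1}\sum_i\zeta_i\Big|\le\frac1{bN}\Big\|\sum_i\zeta_i\Big\| .
\end{align}
The H\"older condition gives
\begin{align}
\label{eq:zeta}
\norm{\zeta_i}\le C\tilde W_i,\qquad\norm{\En[\zeta_i|X_i]}\le Ch^\beta\tilde W_i .
\end{align}
Let $t_0=\max(\tau,C_1h^\beta)$ and $t_0\le t\le1$, and put $\zeta_i'=\zeta_i\ind{\tilde W_i\le Nt}$. The truncation involves only $X_i$, so $\norm{n\En\zeta_1'}\le CNh^\beta\le bNt/2$ if $C_1$ is large. By \eqref{eq:compare} and \eqref{eq:local}, some $\zeta_i'$ differs from $\zeta_i$ with probability at most $C\Lambda_q(t)$. The same two bounds and Rosenthal's inequality, applied to each coordinate, give
\begin{align*}
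P\Big(\Big\|\sum_i(\zeta_i'-\En\zeta_i')\Big\|\ge\frac{bNt}2\Big)\le C\big(\Lambda_2(t)^{q/2}+\Lambda_q(t)\big).
\end{align*}
Also $e^{-cN}\le C\tau^q\le C\Pi(t)$, by \eqref{eq:tau}. Altogether, $P(|f_n(x)-f(x)|\ge t)\le C\Pi(t)$.

The points with $|f(x)|\le2t_0$ contribute at most $Ct_0^{1+\alpha}$ to $\cE^+_\delta$, by (A1). At the other points, $f_n(x)\sign f(x)\le\delta$ implies $|f_n(x)-f(x)|\ge|f(x)|/2$. We group them according to $2^{-j-1}<|f(x)|\le2^{-j}$. By (A1) and the monotonicity of $\Pi$, their contribution is at most
\begin{align*}
C\sum_{j\ge0}2^{-j(1+\alpha)}\Pi(2^{-j-2})\le C\,\En\int_0^1t^\alpha\min(1,T/t)^{\alpha+2}dt\le C\,\En\min(1,T)^{1+\alpha}\le C\Phi .
\end{align*}
Since $\tau^{1+\alpha}\le C\Phi$, the lemma follows.
\end{proof}

\subsection{Bounding the Risk from Below}

All our test distributions are built as follows. Take finitely many nonoverlapping dyadic cubes $Q$, with sides $s_Q$, centers $z_Q$ and assigned values $v_Q$. Complete them to a finite dyadic partition of $[0,1]^d$, assigning the value zero to the added cubes. The \emph{core} of a cube is the concentric cube with half the side. Let $X$ have density $2^d$ on the union of the cores, so that each $Q$ has probability $s_Q^d$. Put
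\begin{align*}
f(x)=\sum_Qv_Q\,\omega\big((x-z_Q)/s_Q\big),
\end{align*}
where $\omega:\reals^d\to[0,1]$ is smooth, equals one on $[-1/4,1/4]^d$, and is supported in $(-1/2,1/2)^d$.

\begin{lemma}
\label{lem:test}
There is $c_1\in(0,1/2]$ such that this distribution belongs to $\cP$ whenever $|v_Q|\le c_1s_Q^\beta$ for all $Q$, and $\sum_{Q:\,0<|v_Q|\le t}s_Q^d\le C_0t^\alpha$ for all $t>0$.
\end{lemma}

\begin{proof}
The second condition is (A1). The derivatives of order $\ell$ of each summand are $(\beta-\ell)$-H\"older with constant $Cc_1$, and the supports are disjoint. So $f\in\Sigma(\beta,L_f)$ for small $c_1$.

For (A2), let $x$ lie in the core of $Q$, and let $s$ be the power of two in $(r/(2\sqrt d),r/\sqrt d]$. If $s\ge s_Q$, the dyadic cube of side $s$ containing $Q$ is a union of cubes of the partition, and has probability $s^d$. If $s<s_Q$, the core of $Q$ contains a cube of side $s$ that contains $x$. In both cases the ball of radius $r$ around $x$ has probability at least $s^d\ge c_0r^d$.
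\end{proof}

Taking about $s^{\alpha\beta-d}$ cubes of side $s\asymp n^{-1/(2\beta+d)}$, with values $\pm c_1s^\beta$, and applying Assouad's lemma as in \citet{at}, one recovers the minimax lower bound $c\psi_n$ for $\cP$. For the rule $\sign f_n$ we can prove more.

\begin{lemma}
\label{lem:lower}
If $\delta\le c\min(\tau,h^\beta)$ with $c$ small enough, then $\sup_{\cP}\cE_\delta^-\ge c(h^{\beta(1+\alpha)}+\Phi)$.
\end{lemma}

\begin{proof}
We group the cubes with nonzero values into blocks and multiply the values in each block by an independent random sign. It suffices to bound the average of $\cE_\delta^-$ over the signs. They do not affect the distribution of the design, and the weights depend on the design only.

Let $x$ lie in a block $\mathcal B$, with $f(x)\ne0$. Condition on a design for which $B$ is invertible, and write
\begin{align*}
f_n(x)\sign f(x)=m(x)+R+\Xi,\qquad m(x)=\sign f(x)\sum_{i:\,X_i\in\mathcal B}w_if(X_i).
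\end{align*}
Here $R$ is the corresponding sum over the other blocks, and $\Xi=\sign f(x)\sum_iw_i(Y_i-f(X_i))$. The term $m(x)$ does not depend on the signs, and $R$ is symmetric. Given the signs, $\Xi$ is centered, with $\En\Xi^2\ge\frac34\norm{w}_2^2$ and $\En\Xi^4\le C\norm{w}_2^4$. By H\"older's inequality, its negative part has mean $\En|\Xi|/2\ge c\norm{w}_2$. The Paley--Zygmund inequality now gives a constant $c_2>0$ such that
\begin{align}
\label{eq:flip}
P\big(f_n(x)\sign f(x)\le m(x)-c_2\norm{w}_2\ \big|\ X_1,\ldots,X_n\big)\ge c_2 .
\end{align}

\emph{The term $\Phi$.} Take the cubes $Q_j=[2^{-j},2^{1-j}]^d$ for $j_0\le j\le j_1$, each as its own block, with values $t_j=(2^{1-jd}/C_0)^{1/\alpha}$. Since $d/\alpha>\beta$, Lemma~\ref{lem:test} applies when $j_0$ is a large constant. For $x$ in the core of $Q_j$, we have $m(x)\le t_j\norm{w}_1$. Apply Lemma~\ref{lem:large} with $t=C_2t_j$, choosing first $C_2$ large, and then $j_0$ so large that $C_2t_{j_0}\le1$. With probability at least $c\gamma(C_2t_j)$,
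\begin{align*}
m(x)-c_2\norm{w}_2\le-\tfrac12c_2\norm{w}_2\le-c\tau<-\delta .
\end{align*}
By \eqref{eq:flip}, the cube $Q_j$ contributes at least $c\,t_j^{1+\alpha}\gamma(C_2t_j)$. The sequence $t_j$ is geometric and $\gamma$ is nonincreasing. Summing over $j$ and letting $j_1\to\infty$ gives $\sup_\cP\cE_\delta^-\ge c\Phi$.

\emph{The bias term.} Let $s$ be the power of two in $(\varepsilon h/2,\varepsilon h]$, and put $J=\lfloor C_0c_1^\alpha s^{\alpha\beta-d}/2\rfloor$. Fix $\varepsilon$ so small that $2\sqrt d\,\varepsilon\le r_0$ and $1\le J\le(2s)^{-d}$ for all $h\le1$. Take $J$ dyadic cubes of side $2s$. In each of them, form a block from two nonoverlapping dyadic cubes: $Q$, with side $s$ and value $-c_1s^\beta$, and $Q'$, with side $\eta s$ and value $c_1(\eta s)^\beta$. Here $\eta<1$ is a power of two. Lemma~\ref{lem:test} applies, because $\eta^d\le\eta^{\alpha\beta}$.

Let $x$ lie in the core of $Q'$. With probability at least $1/2$, the event $\cG$ holds and $Q$ contains at least $ns^d/2$ observations. All of these have $\norm{U_i}\le r_0$. By Lemma~\ref{lem:weights}(a),
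\begin{align*}
m(x)\le c_1s^\beta(-c\varepsilon^d+C\eta^\beta)\le-ch^\beta<-\delta,
\end{align*}
once $\eta$ is a small enough constant. By \eqref{eq:flip}, the average of $\cE^-_\delta$ is at least $cJ(\eta s)^{d+\beta}\ge ch^{\beta(1+\alpha)}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:iff}}

Theorem~\ref{thm:main} is the case $\delta=0$ of Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

\begin{proof}[Proof of Proposition~\ref{prop:every}]
Choose $\varepsilon>0$ with $P(\varepsilon\le|f(X)|\le1-\varepsilon)>0$, and let $\varepsilon\le|f(x)|\le1-\varepsilon$. Put $Z_i=\ind{W_i>C_3N,\ Y_i\ne\sign f(x)}$. The ball $\{K>C_3N\}$ has volume at most $A/(C_3N)$. For large $C_3$ and $N$, we therefore have $g(C_3)\le1$, and Lemma~\ref{lem:weights}(b) gives $|f_n(x)-Y_i|<1$ whenever $Z_i\ind{\cG_i}=1$. In that case $x$ is misclassified. By uniform continuity, $W_i>C_3N$ also implies $|f(X_i)|\le1-\varepsilon/2$ for large $N$. Thus $n\En Z_1\ge c\varepsilon g(C_3)$, and \eqref{eq:pz} completes the proof.
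\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Put $N_*=n^{2\beta/(2\beta+d)}$. The bandwidth $h=n^{-1/(2\beta+d)}$ gives $N=N_*$ and $h^{\beta(1+\alpha)}=N^{-(1+\alpha)/2}=\psi_n$. Conversely, by \eqref{eq:main} and \eqref{eq:tau}, optimality forces
\begin{align}
\label{eq:forced}
N\asymp N_*,\qquad\tau\le CN^{-1/2},\qquad g(1)\le CN^{-(1+\alpha)/2}
\end{align}
for large $n$.

(i) Suppose $\int K^2<\infty$. Then $\Lambda_2(t)\le C/(Nt^2)$, so $\tau\asymp N^{-1/2}$. Moreover,
\begin{align*}
\int_\tau^1t^\alpha g(t)\,dt\le\tau^{\alpha-1}\int_0^\infty tg(t)\,dt=\frac{\tau^{\alpha-1}}{2N}\int K^2\le CN^{-(1+\alpha)/2}.
\end{align*}
If $\int K^2=\infty$, then $\Lambda_2(yN^{-1/2})=\int\min(N,K^2/y^2)\to\infty$ for every $y>0$. Thus $\tau\sqrt N\to\infty$, contrary to \eqref{eq:forced}.

(ii) We prove two statements that remain valid when $K\in\cK(A)$ varies with $n$. First, the rule is optimal if
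\begin{align}
\label{eq:suff}
\min(K(u),N_*)\le C\norm{u}^{-a_*}\qquad\text{for }\norm{u}\le1 .
\end{align}
Indeed, take $N=N_*$. As $a_*<d/2$, we have $\int\min(K,N)^2\le C$, and hence $\tau\le CN^{-1/2}$. Also $g(t)\le CN(Nt)^{-(3+\alpha)/2}$ for $\tau<t<1$. Since $\alpha>1$, it follows that
\begin{align*}
\int_\tau^1t^\alpha g(t)\,dt\le CN^{-(1+\alpha)/2}\int_0^1t^{(\alpha-3)/2}dt\le CN^{-(1+\alpha)/2}.
\end{align*}
Second, if the rule is optimal, then \eqref{eq:forced} shows that the ball $\{K>N\}$ has volume at most $CN^{-d/a_*}$. That is,
\begin{align}
\label{eq:nec}
K(u)\le N\qquad\text{for }\norm{u}\ge CN^{-1/a_*},\ \text{ where }N\asymp N_* .
\end{align}
Consecutive values of $N_*$ have bounded ratios. For a fixed kernel, \eqref{eq:nec} therefore gives $K(u)=O(\norm{u}^{-a_*})$, and this bound in turn implies \eqref{eq:suff}.

(iii) If $K(u)=O(\log(1/\norm{u}))$, then $\int\tilde K^k\le k!\,C^k$ for all integers $k\ge1$. By \eqref{eq:zeta}, $n\En\norm{\zeta_1}^k\le Nk!\,C^k$. Take for $h$ a constant so small that $\norm{n\En\zeta_1}\le bNt_*/2$. Bernstein's inequality, \eqref{eq:gram} and \eqref{eq:score} give $P(|f_n(x)-f(x)|\ge t_*)\le Ce^{-cn}$.

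Conversely, apply Proposition~\ref{prop:every} with $X$ uniform and $f\equiv t_*$. Since $1\le N\le n$, an exponential rate implies $\vol\{K>Cn\}=O(e^{-cn})$. This is the logarithmic bound on $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Put $p=d/a$. As $y\to\infty$, the integral $\int\min(K,y)^2$ is of order $1$, $\log y$ or $y^{2-p}$, according as $p>2$, $p=2$ or $p<2$. Correspondingly, $\tau$ is of order $N^{-1/2}$, $(N^{-1}\log N)^{1/2}$ or $N^{1/p-1}$. For $t\ge\tau$ we have $g(t)\asymp N^{1-p}t^{-p}$. So the integral in \eqref{eq:main} is of order $N^{1-p}$ if $p<1+\alpha$, and of order $N^{1-p}\log N$ if $p=1+\alpha$. If $p>1+\alpha$, it is at most $C\tau^{1+\alpha}g(\tau)\le C\tau^{1+\alpha}$. Collecting the cases and balancing against $h^{\beta(1+\alpha)}$ gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:net}}

In this subsection $a=a_\varphi$, and constants may depend on $\varphi$ but not on $L$.

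\begin{lemma}
\label{lem:ntk}
The kernels $K_L$, $L\ge1$, belong to a common class $\cK(A)$. For $\norm{u}<1$,
\begin{align*}
K_L(u)\le C\big(\norm{u}^{-a}+L^{-1}\norm{u}^{-a-2}\big).
\end{align*}
The reverse inequality holds, with another constant, for $C\lambda_1^{-L/2}\le\norm{u}<1$.
\end{lemma}

\begin{proof}
The Hermite expansion of $\varphi$ gives $\kappa(\rho)=\sum_{k\ge1}b_k\rho^k$, with $b_k\ge0$, $\sum_kb_k=1$ and $b_1=\lambda_0\in(0,1)$. So $\Theta_L$ is positive and increasing on $(0,1]$, and $K_L$ decreases with $\norm{u}$. For $u\ne0$, the iterates of $\rho_0=e^{-\norm{u}^2/2}$ decrease to zero. Let $m$ be the first index with $\rho_m\le\rho_*=e^{-1/2}$.

For $j<m$, the ratio $(1-\rho_{j+1})/(1-\rho_j)$ is at least $1+(1-\lambda_0)\rho_*$. Hence $\sum_{j<m}(1-\rho_j)^\varepsilon\le C$, where $\varepsilon$ is the H\"older exponent of $\kappa'$. This ratio and $\kappa'(\rho_j)$ both lie in $[\lambda_0,\lambda_1]$, and both equal $\lambda_1+O((1-\rho_j)^\varepsilon)$. The product of either quantity over any $k$ distinct indices $j<m$ is therefore of order $\lambda_1^k$.

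For $j\ge m$, the ratio $\rho_{j+1}/\rho_j$ is at most $\kappa(\rho_*)/\rho_*<1$, so $\sum_{j\ge m}\rho_j\le C$. This ratio and $\kappa'(\rho_j)$ both lie between $\lambda_0$ and $\lambda_0+C\rho_j$. The product of either quantity over any $k$ distinct indices $j\ge m$ is therefore of order $\lambda_0^k$.

If $\norm{u}\ge1$, then $m=0$ and each term of \eqref{eq:ntk} is of order $\rho_0\lambda_0^L$. Thus $K_L(u)\asymp e^{-\norm{u}^2/2}$.

If $\norm{u}<1$, then $m\ge1$ and $\lambda_0\rho_*\le\rho_m\le\rho_*$. From $1-\rho_m\asymp\lambda_1^m(1-\rho_0)$ we obtain
\begin{align*}
\lambda_1^m\asymp\norm{u}^{-2},\qquad\lambda_0^{-m}=\lambda_1^{ma/2}\asymp\norm{u}^{-a}.
\end{align*}
Suppose $m\le L$, which is the case for $\norm{u}\ge C\lambda_1^{-L/2}$. The $l$th term of \eqref{eq:ntk} is of order $\lambda_1^{m-l}\lambda_0^{L-m}$ for $l<m$, and of order $\lambda_0^{L-m}$ for $l\ge m$. Hence
\begin{align*}
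\Theta_L(\rho_0)\asymp\lambda_0^{L-m}(\lambda_1^m+L-m+1)\asymp\lambda_0^{L-m}(\lambda_1^m+L),
\end{align*}
which is the two-sided bound. If $m>L$, then $\Theta_L(\rho_0)\le C\lambda_1^L\le C\lambda_0^{L-m}\lambda_1^m$, so the upper bound persists. Finally, $\int K_L\le C$ because $a+2<d$, and $K_L\ge c$ on the unit ball by monotonicity.
\end{proof}

Let $f_n$ be the Nadaraya--Watson estimator with kernel $K_L$, and let $D$ be a large constant. Outside an event of probability $Cn^{2-dD}$, all pairs of design points are at distance at least $n^{-D}$. Write the kernel matrix of the network as $\Theta_L(1)(I+E)$, where $E$ has zero diagonal. Since $\Theta_L(1)\ge1$ and $h\le1$, Lemma~\ref{lem:ntk} gives
\begin{align*}
\max_i\sum_j|E_{ij}|\le Cn^{1+dD}L\lambda_0^L\le n^{-D}/2
\end{align*}
for $L\ge C_*\log n$ with $C_*$ large. The vector $\hat Y=(I+E)^{-1}(Y_1,\ldots,Y_n)^\top$ then satisfies $|\hat Y_i-Y_i|\le n^{-D}$, and
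\begin{align*}
F_n(x)=\frac{L\lambda_0^L}{\Theta_L(1)}\sum_i\hat Y_i\,K_L\Big(\frac{X_i-x}h\Big).
\end{align*}
Away from the design points, $F_n(x)$ is thus a positive multiple of a number within $\delta=n^{-D}$ of $f_n(x)$. It follows that
\begin{align*}
\cE^-_\delta-Cn^{2-dD}\le\cE(F_n)\le\cE^+_\delta+Cn^{2-dD}.
\end{align*}
We have $\tau\ge cn^{-1/2}$ and $h\ge n^{-1/d}$. For large $D$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} therefore apply, and the terms $Cn^{2-dD}$ are negligible. This proves \eqref{eq:main} for $F_n$.

Now let $\alpha>1$. Suppose that $a\le a_*$ and $L\ge cn^\theta=cN_*^{(a+2)/a_*-1}$. For $N_*^{-1/a_*}\le\norm{u}\le1$, we get $L^{-1}\norm{u}^{-a-2}\le C\norm{u}^{-a_*}$, and so $K_L(u)\le C\norm{u}^{-a_*}$. For smaller $\norm{u}$, condition \eqref{eq:suff} is trivial. Hence $\sign F_n$ is optimal.

Conversely, optimality implies \eqref{eq:nec}. If $C_*$ is large, the lower bound of Lemma~\ref{lem:ntk} applies at $\norm{u}=CN^{-1/a_*}$ and yields
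\begin{align*}
N_*^{a/a_*}+L^{-1}N_*^{(a+2)/a_*}\le CN_* .
\end{align*}
Thus $a\le a_*$ and $L\ge cn^\theta$.

On the event used above, each coefficient $\hat Y_i$ has the sign of $Y_i$, and $Y_iF_n(X_i)=1$ for all $i$. These are the optimality conditions for the maximum-margin problem, with every observation a support vector, as in \citet{muthu}. The two classifiers therefore coincide on that event, which proves the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

We use three classical facts about a random walk $S_n$ with step $Z$, whose positive and negative parts are $Z_+$ and $Z_-$.
\begin{itemize}
\item If $\sum_nP(S_n\ge0)/n<\infty$, then $S_n\to-\infty$ almost surely \citep{spitzer}.
\item If $\En|Z|<\infty$ and $S_n\to-\infty$ almost surely, then $\En Z<0$ \citep{cf}.
\item Let $m_\pm(y)=\En\min(Z_\pm,y)$ and $J_\pm=\En[\ind{Z_\pm>0}Z_\pm/m_\mp(Z_\pm)]$. If $\En|Z|=\infty$ and $S_n\to-\infty$ almost surely, then $J_+<\infty$ and $J_-=\infty$ \citep{erickson}.
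\end{itemize}

First let $X$ be uniform and $f\equiv-1/2$. If the series in the theorem diverges for this distribution, we are done. Otherwise, by Fubini's theorem and the first fact, for almost every $x$ the walk with step $Z=YK(x,X)$ tends to $-\infty$. Here $Y$ is independent of $X$, and its two values have probabilities $1/4$ and $3/4$. The laws of $Z_+$ and $Z_-$ on $(0,\infty)$ are therefore within a factor of $3$ of each other, and $J_-\le9J_+$. By the third fact, $\En|Z|<\infty$. By the second, for almost every $x$,
\begin{align*}
\int|K(x,y)|\,dy<\infty\qquad\text{and}\qquad k(x):=\int K(x,y)\,dy>0 .
\end{align*}

Almost every $x$ thus lies in the core $Q^\circ$ of some cube $Q\subset(0,1)^d$ with rational vertices for which
\begin{align*}
(1+2^d)\int_Q|K(x,y)|\,dy<k(x).
\end{align*}
There are countably many such cubes, so one of them has this property for a set of $x\in Q^\circ$ of positive measure. Let $X$ have density $1$ on $[0,1]^d\setminus Q$, density $2^d$ on $Q^\circ$, and density zero elsewhere. Let $f$ be smooth, equal to $1/2$ on $Q^\circ$ and to $-1/2$ outside $Q$. For the points $x$ just described,
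\begin{align*}
\En[YK(x,X)]=-\frac12\Big(k(x)-\int_QK(x,y)\,dy-2^d\int_{Q^\circ}K(x,y)\,dy\Big)<0<f(x).
\end{align*}
By the law of large numbers, they are misclassified with probability tending to one. Hence $\liminf_n\cE(S_n)>0$, and the series diverges. \qed

\section{Discussion}

Whether interpolation is compatible with optimality depends on the margin. The mislabeled observations produce an error that does not diminish as the margin improves, whereas the minimax risk does. The permitted singularity accordingly weakens from a square integrable one, through $\norm{u}^{-2d/(3+\alpha)}$, to a logarithmic one. The kernel $\log(1/\norm{u})\ind{\norm{u}\le1}$ interpolates and meets all three conditions of Theorem~\ref{thm:iff} at once. In the networks considered here, the sharper singularity $\norm{u}^{-a-2}$ comes from the terms of \eqref{eq:ntk} that belong to the first layers, and depth helps by diluting them.

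Several restrictions remain. The bandwidth is chosen with knowledge of $\beta$, and our worst-case lower bounds use $\alpha\beta<d$. Theorem~\ref{thm:net} is a statement about infinite width, tuned Fourier features and $\beta\le1$. It gives no bound on the width, and does not cover depths below $C_*\log n$. We do not know whether networks that learn their features obey a similar threshold.

\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{at}
J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35(2):608--633, 2007.

\bibitem[Barzilai et~al.(2025)]{bks}
D.~Barzilai, G.~Kornowski, and O.~Shamir. Beyond benign overfitting in Nadaraya--Watson interpolators. arXiv preprint, 2025.

\bibitem[Belkin et~al.(2018)]{bhm}
M.~Belkin, D.~Hsu, and P.~Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. In \emph{NeurIPS}, 2018.

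\bibitem[Belkin et~al.(2019)]{brt}
M.~Belkin, A.~Rakhlin, and A.~B. Tsybakov. Does data interpolation contradict statistical optimality? In \emph{AISTATS}, 2019. arXiv:1806.09471.

\bibitem[Chhor et~al.(2022)]{cst}
J.~Chhor, S.~Sigalla, and A.~B. Tsybakov. Benign overfitting and adaptive nonparametric regression. arXiv:2206.13347, 2022.

\bibitem[Chung and Fuchs(1951)]{cf}
K.~L. Chung and W.~H.~J. Fuchs. On the distribution of values of sums of random variables. \emph{Memoirs of the AMS}, 6, 1951.

\bibitem[Devroye et~al.(1998)]{dgk}
L.~Devroye, L.~Gy\"orfi, and A.~Krzy\.zak. The Hilbert kernel regression estimate. \emph{Journal of Multivariate Analysis}, 65:209--227, 1998.

\bibitem[Erickson(1973)]{erickson}
K.~B. Erickson. The strong law of large numbers when the mean is undefined. \emph{Transactions of the AMS}, 185:371--381, 1973.

\bibitem[Haas et~al.(2023)]{haas}
M.~Haas, D.~Holzm\"uller, U.~von Luxburg, and I.~Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In \emph{NeurIPS}, 2023. arXiv:2305.14077.

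\bibitem[Jacot et~al.(2018)]{jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[Lancaster and Salkauskas(1981)]{ls}
P.~Lancaster and K.~Salkauskas. Surfaces generated by moving least squares methods. \emph{Mathematics of Computation}, 37:141--158, 1981.

\bibitem[Mitra and Sire(2021)]{ms}
P.~P. Mitra and C.~Sire. Parameter-free statistically consistent interpolation: Dimension-independent convergence rates for Hilbert kernel regression. arXiv preprint, 2021.

\bibitem[Muthukumar et~al.(2021)]{muthu}
V.~Muthukumar, A.~Narang, V.~Subramanian, M.~Belkin, D.~Hsu, and A.~Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Peng and Yang(2026)]{py}
J.~Peng and Y.~Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.

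\bibitem[Radhakrishnan et~al.(2022)]{rbu}
A.~Radhakrishnan, M.~Belkin, and C.~Uhler. Wide and deep neural networks achieve optimality for classification. arXiv:2204.14126, 2022.

\bibitem[Rosenthal(1970)]{rosenthal}
H.~P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel Journal of Mathematics}, 8:273--303, 1970.

\bibitem[Shepard(1968)]{shepard}
D.~Shepard. A two-dimensional interpolation function for irregularly-spaced data. In \emph{Proceedings of the 23rd ACM National Conference}, 1968.

\bibitem[Spitzer(1956)]{spitzer}
F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Transactions of the AMS}, 82:323--339, 1956.

\bibitem[Tancik et~al.(2020)]{tancik}
M.~Tancik et~al. Fourier features let networks learn high frequency functions in low dimensional domains. In \emph{NeurIPS}, 2020.

\bibitem[Xing et~al.(2018)]{xsc18}
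Y.~Xing, Q.~Song, and G.~Cheng. Statistical optimality of interpolated nearest neighbor algorithms. arXiv preprint, 2018.

\bibitem[Xing et~al.(2022)]{xsc22}
Y.~Xing, Q.~Song, and G.~Cheng. Benefit of interpolation in nearest neighbor algorithms. \emph{SIAM Journal on Mathematics of Data Science}, 4(2), 2022.

\end{thebibliography}
\end{document}
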